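# The Largest Rate Boost in Cascaded Hypothesis Testing with a Markov Null Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary hypothesis testing over a cascade with $K$ decision centers is considered, with finite alphabets and an expected rate constraint on every link. For two hops, Markov observations and testing against independence, a common type-I error tolerance $\epsilon$ is known to boost the rates by the factor $(1-\epsilon)^{-1}$, which the centers obtain by raising their false alarms together. We ask how much more they can gain by taking turns. For a Markov null hypothesis and any alternative of full support, we show that multiplexing codes for subsets of the centers is optimal. With two centers, the factor $(1-\epsilon)^{-1}$ therefore holds for all such alternatives. With more centers it does not. If the tolerances satisfy $\sum_k\epsilon_k\le1$, the supremum of the boost over this class of hypotheses is exactly $\big(1-\max\{\max_k\epsilon_k,\frac12\sum_k\epsilon_k\}\big)^{-1}$. For a fixed common tolerance it grows as $\log K/\log(1/\epsilon)$. We also treat testing against independence with a non-Markov null hypothesis, when only the first link is constrained. There the factor $(1-\epsilon)^{-1}$ can be exceeded with three centers, but the boost tends to one as $\epsilon\to0$, uniformly in $K$ and in the source.

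**Index Terms.** Multi-hop, distributed hypothesis testing, expected rate constraints, strong converse, subadditive set functions.

## I. Introduction

In a cascade of sensors, each terminal combines its own observation with the message of its predecessor, guesses a binary hypothesis, and sends a message to its successor. Missed detections (type-II errors) must decay with prescribed exponents, while false alarms (type-I errors) are tolerated with fixed probabilities. If only the expected message lengths are constrained, the tolerance can be spent on saving rate, because a center that is going to raise an alarm needs no information.

The problem goes back to Ahlswede and Csiszár [6] and Han [7], who constrained the maximum message length. Its two-hop version was studied in [8], and a strong converse for testing against independence was proved in [9]. Salehkalaibar and Wigger [5] introduced expected rate constraints. For testing against independence over one hop, they found that tolerance $\epsilon$ is worth a factor $(1-\epsilon)^{-1}$ in rate. Hamad, Wigger and Sarkiss obtained the same factor for two hops with equal tolerances [2], and solved the case $\epsilon_1+\epsilon_2\le1$ in [1].

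The region in [1] contains a parameter $\sigma\in[1-\epsilon_1-\epsilon_2,\,1-\max\{\epsilon_1,\epsilon_2\}]$, the probability that neither center raises a false alarm. At the upper end the two false alarm events are nested. At the lower end they are disjoint, so the centers take turns. The sequel [3] treats $K$ hops, proves that nested events are optimal for $K\le3$, and conjectures this for all $K$. Nested events are also optimal for two centers that share a broadcast link [4].

In [1]–[3] the observations form a Markov chain under both hypotheses. We ask whether taking turns can help when the chain holds under only one of them, and how large the rate boost can then be. All alphabets are finite.

Our main results keep the Markov null hypothesis and allow any alternative of full support. In this class no single-letter formula for the exponents is known, even for one hop. We nevertheless determine how the rate region depends on the tolerances (Theorem 1). We then show that every monotone subadditive set function arises, up to scaling and arbitrarily small error, as the cost of serving subsets of centers (Theorem 2). Together these give the largest possible boost (Theorem 3). Theorem 4 instead keeps the product alternative, allows any null hypothesis, and constrains only the first link. Taking turns can help there too, but for small tolerances it helps little, however many centers there are. None of this contradicts the conjecture in [3].

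Several tools are borrowed. The use of the blowing-up lemma for alternatives of full support follows [6], [12], and steering a network toward a successful run is related to [13]. The sequential coupling in Section VI is the one Wu and Watanabe [10] use to solve testing against dependence with one center. The logarithmic gap between covers and fractional covers is classical [14], also for subadditive functions [15]. Lemma 4 is a form of the wringing or pinning argument [16], [17].

*Notation:* Logarithms are to base 2, $[K]=\{1,\dots,K\}$, and $\mathbf 1$ is the all-one vector. The length of a bit-string $\mathsf m$ is $\mathrm{len}(\mathsf m)$, and $h_b$ is the binary entropy function. Distances between sequences are Hamming distances. Sums of sets are Minkowski sums.

## II. System Model

Terminals $0,1,\dots,K$ observe $Y_0^n,\dots,Y_K^n$. The tuple is i.i.d. $P$ under $\mathcal H=0$ and i.i.d. $Q$ under $\mathcal H=1$. **Throughout, the alphabets are finite, $Q$ has full support, and $Y_0$ is not constant under $P$.** We call $P$ *Markov* if
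$$Y_0\to Y_1\to\cdots\to Y_K\quad\text{under }P. \tag{1}$$

With $\mathsf M_0$ empty, terminal $k<K$ sends the bit-string $\mathsf M_{k+1}=\phi_{k+1}(\mathsf M_k,Y_k^n)$ to terminal $k+1$. Each terminal $k\in[K]$ is a decision center and guesses $\hat{\mathcal H}_k=g_k(\mathsf M_k,Y_k^n)$. It *accepts* if $\hat{\mathcal H}_k=0$. Its error probabilities are
$$\alpha_{k,n}=\Pr[\hat{\mathcal H}_k=1\mid\mathcal H=0],\qquad \beta_{k,n}=\Pr[\hat{\mathcal H}_k=0\mid\mathcal H=1].$$
We fix target exponents $0\le\theta_k\le D(P_{Y_0\cdots Y_k}\|Q_{Y_0\cdots Y_k})$. By Stein's lemma, these are the exponents attainable at large rates.

**Definition 1.** For $\boldsymbol\epsilon\in[0,1)^K$, the region $\mathcal R(\boldsymbol\epsilon)$ consists of all $\mathbf R\in\mathbb R_+^K$ for which some sequence of codes satisfies, for every $k\in[K]$,
$$\varlimsup_{n}\tfrac1n\mathbb E_P[\mathrm{len}(\mathsf M_k)]\le R_k,\qquad \varlimsup_n\alpha_{k,n}\le\epsilon_k,\qquad \varliminf_n\tfrac1n\log\tfrac1{\beta_{k,n}}\ge\theta_k .$$
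Replacing expected lengths by maximum lengths defines $\mathcal R^{\max}(\boldsymbol\epsilon)$. For $S\subseteq[K]$, the region $\mathcal R_S$ is defined like $\mathcal R^{\max}(\mathbf 0)$, but the two error conditions are imposed only for $k\in S$.

The regions $\mathcal R_S$ have the following properties.

- They are closed, by a diagonal argument.
- They are convex: split the block between two codes and accept if both accept.
- Each is the sum of a compact set and $\mathbb R_+^K$, since relabeling the messages reduces any rate to at most $\sum_k\log|\mathcal Y_k|$.

Since two codes can be run side by side, we also have
$$\mathcal R_\emptyset=\mathbb R_+^K,\qquad \mathcal R_S+\mathcal R_T\subseteq\mathcal R_{S\cup T}\subseteq\mathcal R_S. \tag{2}$$

**Definition 2.** The *rate boost* of $(P,Q,\boldsymbol\theta)$ at $\boldsymbol\epsilon$ is $\inf\{b>0: b\,\mathcal R(\boldsymbol\epsilon)\subseteq\mathcal R_{[K]}\}$. Its supremum over all alphabets, Markov $P$, full-support $Q$ and exponents $\boldsymbol\theta$ is denoted by $B^*_K(\boldsymbol\epsilon)$.

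Let $\Sigma(\boldsymbol\epsilon)$ be the set of pmfs $\sigma$ on subsets of $[K]$ with $\sum_{S\not\ni k}\sigma_S\le\epsilon_k$ for all $k$. A *cost function* is a map $c:2^{[K]}\to\mathbb R_+$ with $c(\emptyset)=0$ and
$$c(S)\le c(S\cup T)\le c(S)+c(T)\qquad\text{for all }S,T.$$
We write
$$\hat c(\boldsymbol\epsilon)=\min_{\sigma\in\Sigma(\boldsymbol\epsilon)}\sum_S\sigma_S\,c(S).$$

## III. Main Results

The first result says that, under (1), the transmitter may as well decide in advance which centers are served.

**Theorem 1.** If $P$ is Markov and $Q$ has full support, then
$$\mathcal R(\boldsymbol\epsilon)=\bigcup_{\sigma\in\Sigma(\boldsymbol\epsilon)}\ \sum_{S\subseteq[K]}\sigma_S\,\mathcal R_S. \tag{3}$$
If in addition $\sum_k\epsilon_k<1$, the strong converse $\mathcal R^{\max}(\boldsymbol\epsilon)=\mathcal R_{[K]}$ holds.

*Proof:* See Sections IV and V. ∎

For $\sum_k\epsilon_k<1$, Definition 2 thus compares expected with maximum rate constraints at the same tolerances, as is done in [1]. Two centers never need to take turns.

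**Corollary 1.** Let $K=2$, let $P$ be Markov, and let $Q$ have full support. If $\epsilon_1\le\epsilon_2$, then
$$\mathcal R(\epsilon_1,\epsilon_2)=(1-\epsilon_2)\,\mathcal R_{\{1,2\}}+(\epsilon_2-\epsilon_1)\,\mathcal R_{\{1\}},$$
and symmetrically if $\epsilon_2\le\epsilon_1$. In particular, $\mathcal R(\epsilon,\epsilon)=(1-\epsilon)\mathcal R_{\{1,2\}}$.

*Proof:* By (2) and convexity, neither of the following changes to $\sigma$ shrinks the sum in (3). First, delete centers from $S$ at random until center $k$ is missing with probability exactly $\epsilon_k$. Second, take mass $\min\{\sigma_{\{1\}},\sigma_{\{2\}}\}$ from each singleton and give it to each of $\emptyset$ and $\{1,2\}$. The resulting pmf has the stated weights. ∎

By (2), the least weighted sum rate in $\mathcal R_S$ is a cost function of $S$. The next theorem shows that every cost function can be approximated in this way.

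**Theorem 2.** Let $c$ be a cost function and $\delta>0$. There exist a full-support $Q$, exponents $\boldsymbol\theta$ and $N>0$ such that, when $P$ is the product of the marginals of $Q$, every $S\subseteq[K]$ satisfies
$$N(c(S)+\delta)\mathbf 1\in\mathcal R_S\subseteq\{\mathbf R: R_1\ge N(c(S)-\delta)\}. \tag{4}$$

*Proof:* See Section VI. ∎

**Theorem 3.** For Markov null hypotheses and alternatives of full support,
$$B_K^*(\boldsymbol\epsilon)=\sup_c\frac{c([K])}{\hat c(\boldsymbol\epsilon)}, \tag{5}$$
where $c$ ranges over the nonzero cost functions. If $\sum_k\epsilon_k\le1$, then
$$B_K^*(\boldsymbol\epsilon)=\frac1{1-\max\big\{\max_k\epsilon_k,\ \tfrac12\sum_k\epsilon_k\big\}}. \tag{6}$$
For fixed $\epsilon\in(0,1)$ and $K\to\infty$,
$$B_K^*(\epsilon\mathbf 1)=\frac{\log K}{\log(1/\epsilon)}+O(\log\log K). \tag{7}$$

*Proof:* See Section VII. ∎

For $K\ge2$ and a common tolerance $\epsilon\le1/K$, formula (6) reads $(1-K\epsilon/2)^{-1}$. The factor found in [1], [2] is its value at $K=2$.

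**Example 1.** Apply Theorem 2 with $K\ge2$, $c([K])=2$, and $c(S)=1$ for all other nonempty $S$. Dropping any one center then nearly halves the required rate. For $K=10$ and $\epsilon=0.05$, simultaneous false alarms save 5% of the rate, whereas disjoint false alarms save almost 25%. The same source shows that the condition $\sum_k\epsilon_k<1$ in Theorem 1 is sharp. Without it, some center can be dropped in every block, which nearly halves even the maximum rate.

We finally drop (1) and return to the alternative of [1]. Let $\rho(\epsilon)=\inf\{R_1:\mathbf R\in\mathcal R(\epsilon\mathbf 1)\}$ be the least rate on the first link when the other links are unconstrained.

**Theorem 4.** Let $Q$ be the product of the marginals of $P$, where $P$ need not be Markov.

(a) For $K=3$, there exist $P$ and $\boldsymbol\theta$ such that $\rho(\epsilon)<(1-\epsilon)\rho(0)$ for all $\epsilon\in(0,1)$.

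(b) For all $K$, $P$, $\boldsymbol\theta$ and $\epsilon$, we have $\rho(\epsilon)\ge(1-7\epsilon^{1/4})\,\rho(0)$.

*Proof:* See Appendices A–C. ∎

The examples of Theorem 2 are tests of this kind with the two hypotheses exchanged. Hence, for a small fixed $\epsilon$ and many centers, almost the entire rate of the first link can be saved on some sources when independence is the null hypothesis. Only a small fraction can ever be saved when independence is the alternative.

Our examples use large alphabets, and the violation we prove in (a) is small, about 0.4% at $\epsilon=1/3$. We do not know the best power of $\epsilon$ in (b), or whether (b) extends to several constrained links.

## IV. Achievability Scheme for Theorem 1

We use the multiplexing of [1], [3], which does not need (1). Fix $\sigma\in\Sigma(\boldsymbol\epsilon)$ and points $\mathbf r_S\in\mathcal R_S$, with their codes. The largest atom of $P_{Y_0}^n$ tends to zero. So $\mathcal Y_0^n$ can be partitioned into sets $\mathcal D_S$ with $P^n_{Y_0}(\mathcal D_S)\to\sigma_S$.

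When $Y_0^n\in\mathcal D_S$, a $K$-bit flag naming $S$ is passed down the cascade and all terminals run the code for $S$. The centers outside $S$ declare $1$.

The expected rates are asymptotically at most $\sum_S\sigma_S\mathbf r_S$, and $\alpha_{k,n}\le\sum_{S\not\ni k}\sigma_S+o(1)$. Moreover, $\beta_{k,n}$ is at most the sum of the type-II error probabilities of the codes with $S\ni k$. This proves "$\supseteq$" in (3).

## V. Converse Proof to Theorem 1

The proof turns any outcome of non-vanishing probability into one that occurs with probability close to one.

**Lemma 1.** Let $P$ be Markov, $S\subseteq[K]$, $\mathbf r\in\mathbb R_+^K$ and $p>0$. Suppose that for infinitely many $n$ there are codes with $\beta_{k,n}\le2^{-n(\theta_k-o(1))}$ for $k\in S$, such that the event
$$\mathcal E=\{\text{all centers in }S\text{ accept, and }\mathrm{len}(\mathsf M_k)\le nr_k\text{ for all }k\in[K]\}$$
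has $P^n(\mathcal E)\ge p$. Then $\mathbf r\in\mathcal R_S$.

*Proof:* Put $\eta=p/(K+1)$ and $d=\lceil n^{2/3}\rceil$. We use two facts from [11, Ch. 5].

- (B1) If a set has probability at least $\eta$ under a product measure on $n$ letters, its $d$-neighborhood has probability $1-o(1)$, uniformly in the set and the measure.
- (B2) Since $Q$ has full support, passing from a set to its neighborhood of radius $o(n)$ multiplies its $Q^n$-probability by at most $2^{o(n)}$.

*Good sets.* Let $\mathcal C_k(\mathsf m)$ be the set of sequences $y$ for which terminal $k$, on receiving $\mathsf m$, meets its own conditions in $\mathcal E$. That is, $g_k(\mathsf m,y)=0$ if $k\in S$, and $\mathrm{len}(\phi_{k+1}(\mathsf m,y))\le nr_{k+1}$ if $k<K$. Define $\mathcal G_K(\mathsf m)=\mathcal C_K(\mathsf m)$ and, for $k=K-1,\dots,0$,
$$\mathcal G_k(\mathsf m)=\Big\{y\in\mathcal C_k(\mathsf m):\ P^n_{Y_{k+1}|Y_k}\big(\mathcal G_{k+1}(\phi_{k+1}(\mathsf m,y))\,\big|\,y\big)\ge\eta\Big\}.$$

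On $\mathcal E$ we have $Y_K^n\in\mathcal G_K(\mathsf M_K)$. So if $\mathcal E$ occurs and $Y_0^n\notin\mathcal G_0(\mathsf M_0)$, there is a $k<K$ with
$$Y_k^n\in\mathcal C_k(\mathsf M_k)\setminus\mathcal G_k(\mathsf M_k)\quad\text{and}\quad Y_{k+1}^n\in\mathcal G_{k+1}(\mathsf M_{k+1}).$$
By (1), each of these $K$ events has probability at most $\eta$. Hence $P_{Y_0}^n(\mathcal G_0(\mathsf M_0))\ge p-K\eta=\eta$.

*New code.* On receiving $\mathsf m$, terminal $k$ looks for a sequence $y_k'\in\mathcal G_k(\mathsf m)$ within distance $(k+1)d$ of $Y_k^n$. If there is one, it takes the first, accepts, and sends $\phi_{k+1}(\mathsf m,y_k')$ when $k<K$. If there is none, or if it has received an abort flag, it declares $1$ and passes on an abort flag. Link $k$ carries at most $nr_k+1$ bits.

*Type-I error.* By (B1), terminal $0$ succeeds with probability $1-o(1)$. Condition on values $y_0,\dots,y_k$ of the observations for which terminals $0,\dots,k$ succeed, and let $\mathsf m'$ be the message sent by terminal $k$. By (1), $Y_{k+1}^n$ has law $P^n_{Y_{k+1}|Y_k}(\cdot|y_k)$.

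Couple it with $\tilde Y^n\sim P^n_{Y_{k+1}|Y_k}(\cdot|y_k')$ so that the two agree wherever $y_k$ and $y_k'$ agree. Their distance is at most $(k+1)d$. By the definition of $\mathcal G_k$ and (B1), $\tilde Y^n$ is within distance $d$ of $\mathcal G_{k+1}(\mathsf m')$ with probability $1-o(1)$. So terminal $k+1$ succeeds with probability $1-o(1)$, and by induction all terminals do.

*Type-II error.* If center $k\in S$ accepts in the new code, then it accepts in the old code on input $(y_0',\dots,y_k')$. This input is within distance $(K+1)^2d=o(n)$ of the true one. By (B2), the exponent $\theta_k$ is preserved.

*All blocklengths.* Fix a small $\nu>0$ and one of the new codes, of length $n_0\ge1/\nu$, whose error probabilities for $k\in S$ are at most $\nu$ and $2^{-n_0(\theta_k-\nu)}$. For general $n$, apply it to $\lfloor n/n_0\rfloor$ disjoint blocks. Let a center accept if it accepts on at least a fraction $1-2\nu$ of them. The type-I error vanishes, and the exponent is at least $(1-2\nu)(\theta_k-\nu)-\nu$. A diagonal argument with $\nu\downarrow0$ gives $\mathbf r\in\mathcal R_S$. ∎

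Now let $\mathbf R\in\mathcal R(\boldsymbol\epsilon)$, fix codes achieving it, and fix $\gamma>0$. Under $P^n$, let $S$ be the random set of accepting centers. Let $r_k$ be $\mathrm{len}(\mathsf M_k)/n$ rounded up to a multiple of $\gamma$.

The pair $(S,\mathbf r)$ takes values in a fixed countable set, and its laws are tight because the expected rates are bounded. Along a subsequence they converge to a pmf $\mu$. Its $S$-marginal $\sigma$ lies in $\Sigma(\boldsymbol\epsilon)$, and Fatou's lemma gives $\mathbb E_\mu[\mathbf r]\le\mathbf R+\gamma\mathbf 1$.

By Lemma 1, every atom $(S,\mathbf r)$ of $\mu$ satisfies $\mathbf r\in\mathcal R_S$. Since $\mathcal R_S$ is closed and convex, $\mathbb E_\mu[\mathbf r\mid S]\in\mathcal R_S$. Hence $\mathbf R+\gamma\mathbf 1$ belongs to the right side of (3). That set is the sum of a compact set and $\mathbb R_+^K$, so it is closed. Letting $\gamma\downarrow0$ proves (3).

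Under maximum rate constraints with $\sum_k\epsilon_k<1$, all centers accept together with probability at least $1-\sum_k\epsilon_k-o(1)$. Lemma 1 with $S=[K]$ and $\mathbf r=\mathbf R+\gamma\mathbf 1$, followed by $\gamma\downarrow0$, gives the strong converse. ∎

## VI. Proof of Theorem 2

We give the transmitter one independent component for each set $T$ of centers. Center $k$ will reach its exponent if it learns any one component with $T\ni k$, and essentially in no other way.

### A. The source

Choose an integer $a>4K$ with $4Kc([K])/a\le\delta/2$, and define $\zeta$ by $2^K\sqrt{a\zeta}=1/a$. We then take $N$ large, and finally $L$ large.

Let $Y_0=X=(X_T)_{\emptyset\ne T\subseteq[K]}$, where $X_T$ ranges over a set $\mathcal X_T$ of size $q_T=a2^{\lceil Nc(T)\rceil}$. Let $Y_k=(Y_{k,T})_{T\ni k}$, where $Y_{k,T}$ ranges over the subsets of $\mathcal X_T$ of size $q_T/a$. We say that $Y_k$ *matches* $X$ if $X_T\in Y_{k,T}$ for all $T\ni k$.

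Under $P$, all variables are uniform and independent. Under $Q$, $X$ is uniform and $Y_1,\dots,Y_K$ are conditionally independent given $X$. With probability $1-2^{-L^k}$, $Y_k$ is uniform among the values that match $X$. Otherwise it is uniform among all values. Then $Q$ has full support, and by symmetry its marginals are uniform. Set
$$\theta_k=(1-2/a)L^k .$$

Write $Z_k=(Y_1,\dots,Y_k)$. We have $Q(y_i|x)\ge2^{-L^i}/|\mathcal Y_i|$ always, and $Q(y_i|x)\ge1/|\mathcal Y_i|$ in case of a match. The alphabets do not depend on $L$, so for large $L$,
$$\log\frac1{Q(z_k|x)}\le L^k\Big(\mathbb 1\{y_k\text{ does not match }x\}+\frac1{2a}\Big). \tag{8}$$

### B. Achievability

For $S\neq\emptyset$, pass $X_S^n$ down the cascade. This takes rate $\log q_S\le N(c(S)+\delta)$ on every link when $N$ is large. Center $k\in S$ accepts if $X_{S,t}\notin Y_{k,S,t}$ for at least $(1-\frac3{2a})n$ indices $t$.

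Under $P$ each index has this property with probability $1-1/a$, so $\alpha_{k,n}\to0$. Under $Q$ the probability is at most $2^{-L^k}$. For $L\ge2a$ this gives
$$\beta_{k,n}\le2^n\,2^{-nL^k(1-3/(2a))}\le2^{-n\theta_k}.$$
This proves the left part of (4).

### C. Converse

Order the indices $T$ arbitrarily. For a pmf $\pi$ on $\mathcal X$, call $T$ *heavy* at $x$ if $\pi(x_T|x_{<T})>\zeta$.

**Lemma 2.** For each $\pi$ and $k$, there is a coupling of $X\sim\pi$ with a uniform $Y_k$ such that
$$\Pr[Y_k\text{ does not match }X]\le\Pr[\text{some heavy }T\text{ contains }k]+1/a .$$

*Proof:* Given $X$, draw subsets $Y'_T$ of size $q_T/a$ independently for $T\ni k$. If $T$ is heavy, $Y_T'$ is uniform. Otherwise it is uniform among the subsets containing $X_T$. Then $Y'=(Y'_T)$ matches $X$ unless some heavy $T$ contains $k$.

Condition on $X_{<T}$ and $Y'_{<T}$, and put $p=\pi(\cdot|X_{<T})$. The density of $Y_T'$ with respect to the uniform law is
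$$y\ \longmapsto\sum_{x:\,p(x)>\zeta}p(x)+a\sum_{x:\,p(x)\le\zeta}p(x)\,\mathbb 1\{x\in y\}.$$
For uniform $y$, the indicators have mean $1/a$ and are negatively correlated. The density therefore has variance at most $a\sum_{p(x)\le\zeta}p(x)^2\le a\zeta$. So the conditional law of $Y_T'$ is within total variation $\sqrt{a\zeta}$ of uniform.

By averaging, the same holds given $Y'_{<T}$ alone. Thus the law of $Y'$ is within $2^K\sqrt{a\zeta}=1/a$ of uniform. A maximal coupling gives a uniform $Y_k$ with $\Pr[Y_k\ne Y']\le1/a$. ∎

Take codes achieving $\mathbf R\in\mathcal R_S$, and let $\pi_t$ be the law of $X_t$ given $(\mathsf M_1,X^{t-1})$. Let $\mathcal F$ be the random family of indices that are heavy at $X_t$ for $\pi_t$, where $t$ is uniform on $[n]$ and independent of everything else.

Fix $k\in S$. For each $t$, generate $\tilde Z_t$ from $X_t$ with fresh randomness. Its last component follows the coupling of Lemma 2 for $\pi_t$, and its first $k-1$ components are independent and uniform.

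Given $(\mathsf M_1,X^{t-1},\tilde Z^{t-1})$, the letter $X_t$ has law $\pi_t$, so $\tilde Z_t$ is uniform. Hence $(\mathsf M_1,\tilde Z^n)$ has the law of $(\mathsf M_1,Z_k^n)$ under $P$. The decision of center $k$ is a function of the latter pair, so data processing gives
$$\begin{aligned}(1-\alpha_{k,n})\log\frac1{\beta_{k,n}}-1&\le D(P_{\mathsf M_1Z_k^n}\|Q_{\mathsf M_1Z_k^n})\le D(P_{X^n\tilde Z^n}\|Q^n_{XZ_k})\\&\le\sum_{t=1}^n\mathbb E\log\frac1{Q(\tilde Z_t|X_t)}\\&\le nL^k\Big(\Pr\big[k\in\textstyle\bigcup\mathcal F\big]+\dfrac3{2a}\Big).\end{aligned}$$
The third inequality uses that $X^n$ has the same law under both measures. The last follows from (8) and Lemma 2.

For large $n$, we conclude that $\Pr[k\in\bigcup\mathcal F]\ge1-4/a$ for each $k\in S$. So $\mathcal F$ covers $S$ with probability at least $1-4K/a$. When it does, $\sum_{T\in\mathcal F}c(T)\ge c(S)$.

Given $x_{<T}$, at most $1/\zeta$ values of $x_T$ make $T$ heavy, and they have uniform measure at most $1/(\zeta q_T)$. Apply the chain rule over $T$, and then data processing to the indicator of these values:
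$$\begin{aligned}R_1+o(1)\ge\frac1nH(\mathsf M_1)&=\frac1n\sum_t\mathbb E\,D(\pi_t\|P_X)\\&\ge\sum_T\big(\Pr[T\in\mathcal F]\log(\zeta q_T)-1\big)\\&\ge N\Big(1-\frac{4K}a\Big)c(S)-2^K\Big(1+\log\frac1\zeta\Big).\end{aligned}$$
For large $N$, this is at least $N(c(S)-\delta)$. ∎

## VII. Proof of Theorem 3

*Proof of (5).* Let $b$ be the right side of (5), and consider any Markov $P$ and full-support $Q$. For $\mathbf w\in\mathbb R_+^K$, the function $c_{\mathbf w}(S)=\min\{\mathbf w\cdot\mathbf r:\mathbf r\in\mathcal R_S\}$ is a cost function by (2). By (3), every $\mathbf R\in\mathcal R(\boldsymbol\epsilon)$ satisfies
$$\mathbf w\cdot b\mathbf R\ge b\,\hat c_{\mathbf w}(\boldsymbol\epsilon)\ge c_{\mathbf w}([K]).$$
The region $\mathcal R_{[K]}$ is closed, convex and closed upward, so $b\mathbf R\in\mathcal R_{[K]}$.

Conversely, the null hypothesis in Theorem 2 is a product and hence Markov. By (3) and (4), $N(\hat c(\boldsymbol\epsilon)+\delta)\mathbf 1\in\mathcal R(\boldsymbol\epsilon)$. Its boost is therefore at least $(c([K])-\delta)/(\hat c(\boldsymbol\epsilon)+\delta)$. Let $\delta\downarrow0$.

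*Proof of (6).* Normalize $c([K])=1$, and let $s(T)=1-c([K]\setminus T)$ be the saving from dropping $T$. Then $s(\emptyset)=0$ and $s\le1$. For disjoint $T,T'$, the complements cover $[K]$, so
$$s(T)+s(T')\le1. \tag{9}$$
Let $T$ be random with $\Pr[k\in T]\le\epsilon_k$ for all $k$. We distinguish two cases.

If $s(\{k\})\le\frac12$ for all $k$, then $s(T)\le|T|/2$ for all $T$. Hence $\mathbb E\,s(T)\le\frac12\sum_k\epsilon_k$.

Otherwise, $u=s(\{j\})>\frac12$ for some $j$. Then
$$s(T)\le u\,\mathbb 1\{j\in T\}+(1-u)\,|T\setminus\{j\}| .$$
For $j\notin T$ this follows from (9), for $T=\{j\}$ it is an equality, and in the remaining case it follows from $s\le1$. Thus $\mathbb E\,s(T)\le u\epsilon_j+(1-u)\sum_{k\ne j}\epsilon_k$. This is affine in $u\in[\frac12,1]$, so it is at most $\max\{\epsilon_j,\frac12\sum_k\epsilon_k\}$.

Both values are attained. The cost function $\mathbb 1\{j\in S\}$ gives the saving $\epsilon_j$. The cost function of Example 1 gives $\frac12\sum_k\epsilon_k$ when center $k$ alone is dropped with probability $\epsilon_k$, which is possible because $\sum_k\epsilon_k\le1$.

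*Proof of (7).* Let $\sigma$ attain $\hat c=\hat c(\epsilon\mathbf 1)$. Monotonicity gives $c(\{k\})\le\hat c/(1-\epsilon)$. Draw $j=\lceil\log K/\log(1/\epsilon)\rceil$ independent sets from $\sigma$, and cover the remaining centers by singletons. On average at most $K\epsilon^j\le1$ centers remain, so
$$c([K])\le\Big(j+\frac1{1-\epsilon}\Big)\hat c .$$

For the lower bound, fix an integer $d\ge1$ and put $m=\lceil2d^2/\epsilon\rceil$. Choose independent uniform sets $E_1,\dots,E_K\subseteq[m]$ of size $\lfloor\epsilon m\rfloor$. A given $d$-subset of $[m]$ lies in $E_k$ with probability at least $(\epsilon-d/m)^d\ge\epsilon^d/2$. If
$$K>2d\,\epsilon^{-d}\ln m, \tag{10}$$
then $m^de^{-K\epsilon^d/2}<1$. So for some realization, every $d$-subset lies in some $E_k$.

Put $S_i=\{k:i\notin E_k\}$ for $i\in[m]$. These sets cover $[K]$, but no $d$ of them do. Let $c(S)$ be the least number of them needed to cover $S$. This is a cost function with $c([K])>d$. Choosing $i$ uniformly shows that $\hat c(\epsilon\mathbf 1)\le1$. Finally, (10) holds for some $d=\log K/\log(1/\epsilon)-O(\log\log K)$. ∎

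## Appendix A: The Rate of the First Link

In the appendices, $Q$ is the product of the marginals of $P$, $X=Y_0$ and $Z_k=(Y_1,\dots,Y_k)$. A *description* is a random variable $U$ generated from $X$ alone. Put $\tau_k=\max\{0,\theta_k-D(P_{Z_k}\|Q_{Z_k})\}$ and
$$c(S)=\min\{I(U;X):\ I(U;Z_k)\ge\tau_k\text{ for all }k\in S\}. \tag{11}$$

The vectors $(I(U;X),I(U;Z_1),\dots,I(U;Z_K))$ form a compact convex set. We use two further standard facts [11], [19].

- (F1) If $V$ is generated from $X^N$, some description $U$ has $NI(U;X)=I(V;X^N)$ and $NI(U;Z_k)\ge I(V;Z_k^N)$ for all $k$. One takes $U=(V,X^{t-1},t)$ with $t$ uniform.
- (F2) For each description $U$, there are functions $V$ of $X^N$ with $H(V)\le NI(U;X)+o(N)$ and $I(V;Z_k^N)\ge NI(U;Z_k)-o(N)$ for all $k$. One takes a jointly typical codeword from a covering codebook.

**Lemma 3.** For every $P$, we have $\rho(\epsilon)=\hat c(\epsilon\mathbf 1)$ with $c$ as in (11).

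*Proof:* We may let the relays forward everything, so that center $k$ sees $(\mathsf M_1,Z_k^n)$. The quantization scheme of [6], [7] at rate $I(U;X)$ achieves the exponents $I(U;Z_k)+D(P_{Z_k}\|Q_{Z_k})$ at all centers with one codebook. Conversely, if $\alpha_{k,n}\to0$, data processing gives
$$\theta_k\le\tfrac1nI(\mathsf M_1;Z_k^n)+D(P_{Z_k}\|Q_{Z_k})+o(1).$$
With (F1), this shows that $c(S)=\min\{R_1:\mathbf R\in\mathcal R_S\}$. Section IV now gives $\rho(\epsilon)\le\hat c(\epsilon\mathbf 1)$.

For the reverse inequality, we show that the hypotheses of Lemma 1 imply $r_1\ge c(S)$ even without (1). The set of $x^n$ with $P^n(\mathcal E|x^n)\ge p/2$ has probability at least $p/2$. The transmitter encodes a member of this set within distance $d=\lceil n^{2/3}\rceil$ of $X^n$, and aborts if there is none. Center $k\in S$ accepts if $Z_k^n$ is within distance $2d$ of a sequence that the old code accepts with this message.

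As in Lemma 1, the coupling and (B1) make the type-I errors vanish, and (B2) preserves the exponents. So $r_1\ge c(S)$ for every atom of the pmf $\mu$ in Section V. Averaging over $\mu$ and letting $\gamma\downarrow0$ completes the proof. ∎

## Appendix B: Proof of Theorem 4(a)

Let $W$ be a uniform bit, and let $A,A'$ be its outputs through two independent binary symmetric channels with crossover probability $1/4$. Put $\kappa=25/16$ and
$$\psi_0=0,\qquad\psi_1=\kappa I(A;W)-1,\qquad\psi_2=\kappa I(A,A';W)-H(A,A').$$
Then $\psi_1<0$ and $\psi_2=2\psi_1-\omega$, where
$$\omega=(\kappa-1)I(A;A')=\tfrac9{16}\big(1-h_b(\tfrac38)\big)>0.025 .$$

Take independent uniform $N$-bit strings $W_1,W_2,W_3$. For $j\ne k$, let $A_{jk}$ be a noisy copy of $W_k$ as above, with independent noises. Let $X$ consist of these six noisy strings. We group them in two ways:
$$A_j=(A_{jk})_{k\ne j},\qquad X_k=(A_{jk})_{j\ne k}.$$
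Each $A_j$ is uniform on $\{0,1\}^{2N}$, and $X_1,X_2,X_3$ are independent.

Let $\xi$ be an independent uniform vector in $\{0,1\}^{2N}$, and put $b=N(\omega-2\psi_1)>0$. With inner products taken modulo 2, define
$$f_k(U)=\kappa I(U;W_k)+\frac b2\sum_{j\ne k}I(U;\xi\cdot A_j\mid\xi).$$
For $j\ne k$, direct substitution gives
$$f_k(A_j)\ge\tau:=N(1+\omega/2)-b\,2^{-2N-1}. \tag{12}$$
We claim that, uniformly over all descriptions $U$,
$$\sum_{k=1}^3f_k(U)\le I(U;X)+N\omega+O(\sqrt N). \tag{13}$$

Let $J$ be the set of $j$ for which the maximum a posteriori guess of $A_j$ from $U$ is correct. The inequality $1-h_b(\frac{1+v}2)\le v^2$ and Parseval's identity give
$$I(U;\xi\cdot A_j\mid\xi)\le\mathbb E\sum_aP_{A_j|U}(a|U)^2\le\Pr[j\in J].$$
The description $U'=(U,J)$ satisfies $\sum_kI(U';X_k)\le I(U';X)\le I(U;X)+3$. Hence
$$\sum_kf_k(U)-I(U;X)\le b\,\mathbb E|J|+\sum_k\big[\kappa I(U';W_k)-I(U';X_k)\big]+3. \tag{14}$$

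Given $(A,A')$, the probability that $W=1$ is $\frac1{10}$, $\frac12$ or $\frac9{10}$. So the channel from $(A,A')$ to $W$ factors through a binary symmetric channel with crossover probability $\frac1{10}$. It therefore contracts all relative entropies by the factor $(4/5)^2=1/\kappa$ [18]. By the chain rule and convexity, $N$ uses of it do the same whenever the reference input law is a product.

Fix $k$ and a value $u$ of $U'$. This value determines $J$ and the value $v$ of $C=(A_{jk})_{j\in J\setminus\{k\}}$. Apply the contraction with the product reference law $P_{X_k|C=v}$. We obtain
$$\kappa D(P_{W_k|u}\|P_{W_k})-D(P_{X_k|u}\|P_{X_k})\le\mathbb E\Big[\kappa\log\frac{P_{W_k|C}(W_k|C)}{P_{W_k}(W_k)}+\log P_C(C)\,\Big|\,U'=u\Big].$$
For each fixed index set $J$, the variable inside the expectation is a sum of $N$ bounded i.i.d. terms with mean $\psi_{|J\setminus\{k\}|}$. There are finitely many such sums, and each deviates from its mean by $O(\sqrt N)$ in $L^1$. After averaging over $u$, the right side of (14) is therefore at most
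$$N\,\mathbb E\Big[(\omega-2\psi_1)|J|+\sum_k\psi_{|J\setminus\{k\}|}\Big]+O(\sqrt N).$$
For $|J|=0,1,2,3$, the bracket equals $0,\omega,\omega,0$, respectively. This proves (13).

We now define the observations of the centers. Let $Y_k'$ consist of a random selector and the one variable it selects among $W_k$ and the two pairs $(\xi,\xi\cdot A_j)$, $j\neq k$. The selection probabilities are proportional to $\kappa,b/2,b/2$. Then $f_k(U)=(\kappa+b)I(U;Y_k')$.

Let $Y_k$ equal $Y_k'$ with probability $\nu^{3-k}$ and an erasure otherwise. Take the three channels from $X$ to be conditionally independent. The earlier observations contribute only $O(\nu^{4-k})$ to $I(U;Z_k)$. So for small $\nu$ and all $U$,
$$f_k(U)\le(\kappa+b)\,\nu^{k-3}I(U;Z_k)\le f_k(U)+1 .$$
Choose $\boldsymbol\theta$ so that $\tau_k=\nu^{3-k}\tau/(\kappa+b)$.

By (12), each pair $S$ has $c(S)\le2N$. By (13), for large $N$,
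$$c([3])\ge3\tau-3-N\omega-O(\sqrt N)=N(3+\omega/2)-O(\sqrt N)>3.012N .$$
The uniform pmf on the three pairs misses each center with probability $1/3$, and it costs at most $2N<\frac23c([3])$. Mixing it with the point mass at $[3]$ or at $\emptyset$ gives $\hat c(\epsilon\mathbf 1)<(1-\epsilon)c([3])$ for every $\epsilon\in(0,1)$. Lemma 3 concludes the proof. ∎

## Appendix C: Proof of Theorem 4(b)

We repeatedly add a little information to a multiplexed scheme so that it misses each center much less often. The added information consists of simulated observations.

**Lemma 4.** Let $W$ be finite-valued, let channels $P_{Z_k|W}$ be given, and let $\mu_k\ge0$. Let $V$ consist of independent $\mathrm{Poisson}(\mu_k)$ counts $N_k$ and, for each $k$, of $N_k$ outputs of channel $k$. All these outputs, and a further output $Z_k$, are conditionally independent given $W$. Then, for every function $U$ of $W$,
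$$I(W;V|U)\le\sum_k\mu_kI(W;Z_k|U),\qquad\sum_k\mu_kI(W;Z_k|V)\le I(W;V). \tag{15}$$

*Proof:* The first inequality is subadditivity of mutual information for conditionally independent outputs. For the second, let $V_{\mathbf n}$ denote the outputs for fixed counts $\mathbf n$, and let $\mathbf e_k$ be the $k$-th unit vector. Expand $I(W;V_{\mathbf n})$ by the chain rule. Conditioning each term on all the other outputs can only decrease it, so
$$I(W;V_{\mathbf n})\ge\sum_kn_k\,I(W;Z_k|V_{\mathbf n-\mathbf e_k}).$$
Average this using the Poisson identity $\mathbb E[N_kf(\mathbf N-\mathbf e_k)]=\mu_k\mathbb Ef(\mathbf N)$. ∎

Write $c_*=c([K])$. We may assume $c_*>0$ and $0<\epsilon\le7^{-4}$. Put $\ell_0=\lfloor\epsilon^{-1/4}\rfloor\ge7$. Since $4/\ell_0\le7\epsilon^{1/4}$, by Lemma 3 it suffices to derive a contradiction from the existence of a number $\gamma$ with
$$\hat c(\epsilon\mathbf 1)+4c_*/\ell_0<\gamma<c_* . \tag{16}$$
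By the minimax theorem, there are $\lambda_k\ge0$ such that every description satisfies
$$I(U;X)+\sum_k\lambda_k\big(\tau_k-I(U;Z_k)\big)\ge\gamma. \tag{17}$$

Call $(e,r,\Delta)\in\mathbb R_+^3$ *attainable* if the following holds up to arbitrarily small additive errors in $r$ and $\Delta$. There are a random set $S$, independent of $X$, with $\Pr[k\notin S]=e$ for all $k$, and a description $U_S$ for each value of $S$, such that
$$\mathbb E\,I(U_S;X)\le r,\qquad\mathbb E\sum_{k\in S}\lambda_k\big(\tau_k-I(U_S;Z_k)\big)\le\Delta. \tag{18}$$
Here and below, information quantities are computed for fixed sets, and $\mathbb E$ averages over the sets. Deleting centers at random from an optimal $S$ shows that $(\epsilon,\hat c(\epsilon\mathbf 1),0)$ is attainable.

**Lemma 5.** Let $(e,r,\Delta)$ be attainable with $r+\Delta\le\gamma$ and $e\le\ell^{-4}$, for an integer $\ell\ge2$. Then some $(e',r',\Delta')$ is attainable with $e'\le\ell e^2$ and $r'+\Delta'\le r+\Delta+3c_*/\ell$.

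*Proof:* By (F2) we may take each $U_S$ to be a function of $X$, after passing to long blocks and normalizing all information quantities by the blocklength. By (F1), inequality (17) holds for block descriptions, and we can return to single letters at the end. We omit the vanishing errors.

Draw independent copies $S_1,\dots,S_{\ell+1}$ of $S$, and put $U_i=U_{S_i}$. For $a\in[\ell]$, put
$$W_a=(U_1,\dots,U_a),\qquad G_a=S_1\cap\dots\cap S_a .$$
Generate $V_a$ from $W_a$ as in Lemma 4, with the channels $P_{Z_k|W_a}$ and with $\mu_k=\ell^{-3}\lambda_k\mathbb 1\{k\in G_a\}$. Use independent randomness for different $a$.

*Step 1: $V_a$ adds little to any $U_i$ with $i\le a$.* Independence of the sets and (18) give
$$\mathbb E\sum_{k\in G_a}\lambda_k\big(\tau_k-I(U_i;Z_k)\big)\le(1-e)^{a-1}\Delta\le\Delta. \tag{19}$$
Let $U^*$ attain $c_*$. All the terms $I(W_a,U^*;Z_k)-\tau_k$ are nonnegative. So (17), applied to $(W_a,U^*)$, gives
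$$\mathbb E\sum_{k\in G_a}\lambda_k\big(I(W_a;Z_k)-\tau_k\big)\le ar+c_*-\gamma .$$
Adding the two inequalities yields
$$\mathbb E\sum_{k\in G_a}\lambda_kI(W_a;Z_k|U_i)\le\ell\gamma+c_*-\gamma\le\ell c_* .$$
By (15), it follows that
$$\mathbb E\,I(V_a;X|U_i)\le w:=c_*/\ell^2\qquad(i\le a). \tag{20}$$

*Step 2: some $V_a$ adds little to the fresh description $U_{a+1}$.* Write $V_{>a}=(V_{a+1},\dots,V_\ell)$. Since the $V_b$ are conditionally independent given $X$,
$$I(V_a;X|U_{a+1})\le I(V_a;X|V_{>a})+\sum_{b>a}I(V_b;X|U_{a+1}).$$
Summed over $a$, the first terms on the right give
$$I(V_1,\dots,V_\ell;X)\le H(U_1)+\sum_bI(V_b;X|U_1).$$
By (20), we get $\sum_a\mathbb E\,I(V_a;X|U_{a+1})\le r+\ell(\ell+1)w/2$. We can therefore fix an $a$ with
$$\mathbb E\,I(V_a;X|U_{a+1})\le\frac{c_*}\ell+\frac{(\ell+1)c_*}{2\ell^2}. \tag{21}$$

*Step 3: the new scheme.* Take $S'=S_{a+1}\cup G_a$ and $U'=(U_{a+1},V_a)$. Given $S'$, the remaining randomness of the sets is treated as a time-sharing variable. Each center is missed with probability $e'=e(1-(1-e)^a)\le\ell e^2$. The rate increases by at most the right side of (21).

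In the second sum of (18), the centers in $S_{a+1}$ contribute at most $\Delta$. For the other centers of $S'$ we use
$$I(U';Z_k)\ge I(V_a;Z_k)=I(W_a;Z_k)-I(W_a;Z_k|V_a).$$
The set $S_{a+1}$ is independent of $S_1,\dots,S_a$. So by (19), (15) and (20), these centers contribute at most
$$e\big(\Delta+\ell^3\,\mathbb E\,I(V_a;X)\big)\le e\big(\Delta+\ell^3(r+w)\big)\le\frac{c_*}\ell+\frac{c_*}{\ell^3}.$$
For $\ell\ge2$, this bound and (21) add up to at most $3c_*/\ell$. ∎

Starting from $(\epsilon,\hat c(\epsilon\mathbf 1),0)$, apply Lemma 5 with $\ell_i=4^i\ell_0$ for $i=0,1,\dots$. The condition on $e$ persists because $e_{i+1}\le\ell_i^{-7}\le(4\ell_i)^{-4}$ for $\ell_i\ge7$. The condition on $r+\Delta$ persists by (16), because $\sum_i3c_*/\ell_i=4c_*/\ell_0$.

Averaging (17) over the $i$-th scheme gives
$$\gamma\le r_i+\Delta_i+e_i\sum_k\lambda_k\tau_k\le\hat c(\epsilon\mathbf 1)+\frac{4c_*}{\ell_0}+e_i\sum_k\lambda_k\tau_k .$$
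Since $e_i\to0$, this contradicts (16). ∎

## References

[1] M. Hamad, M. Wigger, and M. Sarkiss, "Optimal exponents in cascaded hypothesis testing under expected rate constraints," arXiv:2106.12299, 2021.

[2] M. Hamad, M. Wigger, and M. Sarkiss, "Two-hop network with multiple decision centers under expected-rate constraints," arXiv:2105.05917, 2021.

[3] M. Hamad, M. Wigger, and M. Sarkiss, "Multi-hop network with multiple decision centers under expected-rate constraints," arXiv:2208.14243, 2022.

[4] M. Hamad, M. Sarkiss, and M. Wigger, "Benefits of rate-sharing for distributed hypothesis testing," arXiv:2202.02282, 2022.

[5] S. Salehkalaibar and M. Wigger, "Distributed hypothesis testing with variable-length coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[6] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

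[7] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[8] S. Salehkalaibar, M. Wigger, and L. Wang, "Hypothesis testing over the two-hop relay network," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] D. Cao, L. Zhou, and V. Y. F. Tan, "Strong converse for hypothesis testing against independence over a two-hop network," *Entropy*, vol. 21, 2019.

[10] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

[11] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[12] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[13] O. Kosut and J. Kliewer, "Strong converses are just edge removal properties," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

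[14] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.

[15] K. Bhawalkar and T. Roughgarden, "Welfare guarantees for combinatorial auctions with item bidding," in *Proc. ACM-SIAM SODA*, 2011.

[16] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[18] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.
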